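# On the Number of Evaluations Needed to Approximate the Efficient Outcomes in Bicriterion Quasiconvex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Helbig's procedure approximates the efficient outcomes of a bicriterion problem by solving one scalar problem for each point of a grid. We show that, in the worst case, sharing work among these problems saves at most a constant factor. Consider two strictly quasiconvex 1-Lipschitz criteria on $[-1,1]^n$, $n\ge2$, whose efficient outcomes have known end points at distance at most $D\le2$. For an accuracy $\varepsilon\le10^{-4}D$, order $n(D/\varepsilon)\ln(1/\varepsilon)$ first-order evaluations are sufficient and, even for randomized procedures, necessary. In contrast, if one criterion is convex, all scalar problems can be solved to accuracy $\varepsilon$ with $O(n(D/\varepsilon+\ln(1/\varepsilon)))$ evaluations. The lower bound uses a self-affine arrangement of lines to place unrelated convex problems at neighbouring grid points.

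**Key words.** Bicriterion vector optimization, quasiconvexity, efficient outcomes, oracle complexity, warm start.

## 1. Motivation and Formulation of the Problem

Consider the minimization of a continuous mapping $f=(f_1,f_2)$ on $Z:=[-1,1]^n$, and write $E$ for the set of efficient points. As in Helbig [7], $a$ and $b$ are the end points of $f(E)$. Thus $a_1=\min f_1$, the number $a_2$ is the least value of $f_2$ at a minimizer of $f_1$, and $b$ is defined with the criteria interchanged. Every $v\in E$ satisfies $f(v)\in[a_1,b_1]\times[b_2,a_2]$. For the direction $q:=(1,1)$, the scalarization of Pascoletti and Serafini [14] reads

$$OP(p):\quad \min_{x\in Z}\psi_p(x),\qquad \psi_p(x):=\max\{f_1(x)-p_1,\ f_2(x)-p_2\}.\tag{1}$$

Its minimal value is denoted by $M(p)$.

Helbig solves such problems, with a direction orthogonal to $b-a$, for $m$ equidistant points of the segment $co(a,b)$. If $f(E)$ is connected, a number $m$ of order $1/\varepsilon$ yields a set $S$ with

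$$\sup_{v\in E}\ \min_{x\in S}\|f(v)-f(x)\|_2\le\varepsilon\tag{2}$$

([7] Corollary 4.3). By a theorem of Schaible [16], this applies to strictly quasiconvex criteria. Here $F$ is called *strictly quasiconvex* (nowadays often semistrictly quasiconvex) if $F(x')<F(x)$ implies $F<F(x)$ on the open segment between $x$ and $x'$. Continuous functions with this property are quasiconvex.

Evidently the order of $m$ cannot be lowered. The real expense, however, lies in solving the scalar problems. Since neighbouring functions $\psi_p$ differ only by $O(\varepsilon)$, one expects that a warm start makes all of these problems except the first one cheap. For convex problems this idea is used, for instance, by Fliege [5]. We shall see that the expectation is justified if one criterion is convex, and that it is false for strictly quasiconvex criteria.

For $0<D\le2$, let $\mathcal Q_n(D)$ be the class of all $f$ such that

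$$\left.\begin{array}{l}f_1,f_2\text{ are strictly quasiconvex and 1-Lipschitz for }\|\cdot\|_\infty,\\ \|b-a\|_\infty\le D.\end{array}\right\}\tag{3}$$

For $D=2$ the second condition follows from the first. Let $\mathcal C_n(D)$ be the subclass in which $f_1$ is convex.

A *procedure* is given points $v^a,v^b\in Z$ with $f(v^a)=a$ and $f(v^b)=b$. It then evaluates $f$ at points of $Z$, each chosen measurably from the earlier answers and possibly at random. Only evaluations are counted. We distinguish two kinds of answers.

- *First-order information* at $x$ consists of $f(x)$ and vectors $\xi_1,\xi_2\ne0$ such that $\langle\xi_k,x'-x\rangle\le0$ whenever $f_k(x')<f_k(x)$. On $\mathcal C_n(D)$ we take for $\xi_1$ a subgradient instead.
- *Local information* at $x$ is the germ of $f$ at $x$. In other words, any answer is permitted which is the same for two problems that agree near $x$.

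By strict quasiconvexity, the germ determines which vectors $\xi_k$ are admissible. Hence lower bounds for local information also apply to first-order information.

We consider three tasks.

**(I)** Find a set $S$ of evaluated points which satisfies (2), such that no feasible point is better than a point of $S$ by more than $\varepsilon$ in both criteria.

**(II)** Find a set $S$ of evaluated points which contains, for each $v\in E$, some $x$ with $f(x)\le f(v)+\varepsilon q$.

**(III)** Find a function $\tilde M$ with $|\tilde M-M|\le\varepsilon$ on $co(a,b)$.

Task (I) is that of [7], with approximate in place of exact efficiency. A solution of (I) solves (II). Since every $OP(p)$ has an efficient solution, a solution $S$ of (II) contains an $\varepsilon$-optimal point for every $OP(p)$. Hence $\tilde M(p):=\min_S\psi_p$ solves (III). Note that (III) does not ask for any feasible point.

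In the two main results, $c$ and $C$ are positive absolute constants.

THEOREM 1.1. *Let $n\ge2$, $0<D\le2$ and $0<\varepsilon\le10^{-4}D$.*

*(a) Suppose a randomized procedure with local information solves (III) with probability at least $2/3$ for each $f\in\mathcal Q_n(D)$. Then, for some $f\in\mathcal Q_n(D)$, its expected number of evaluations is at least*

$$c\,n\,\frac D\varepsilon\,\ln\frac1\varepsilon .$$

*(b) A deterministic procedure with first-order information, which treats the scalar problems of an equidistant grid independently of each other, solves (I) on $\mathcal Q_n(D)$ with at most $Cn(D/\varepsilon)\ln(1/\varepsilon)$ evaluations.*

THEOREM 1.2. *Let $n$, $D$, $\varepsilon$ be as in Theorem 1.1.*

*(a) In the sense of Theorem 1.1(a), task (III) requires $cnD/\varepsilon$ evaluations on $\mathcal C_n(D)$, even if $f_1$ is a known affine function.*

*(b) A deterministic procedure with first-order information solves (II) on $\mathcal C_n(D)$ with at most*

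$$C\,n\left(\frac D\varepsilon+\ln\frac1\varepsilon\right)$$

*evaluations.*

Thus the number of grid points and the number of required digits are multiplied in the first case, whereas they are only added in the second. The bounds of Theorem 1.2 match whenever $D/\varepsilon\ge\ln(1/\varepsilon)$. The assumption $n\ge2$ in Theorem 1.1(a) cannot be dropped (Example 6.1). Our constant $c$ is very small, so the results concern orders of growth.

For a single convex problem on the cube, the order $n\ln(1/\varepsilon)$ is due to Nemirovski and Yudin [11]. Braun, Guzmán and Pokutta [2] extended it to randomized procedures. Sets as in (II) are the additive form of those studied by Papadimitriou and Yannakakis [13]. The bounds in [3], [4] and [7] count points or scalar problems, and not the work within these problems. Evaluations are counted by Žilinskas [18] for general Lipschitz criteria, by Teytaud [17] for comparison-based methods, and by Sampaio [15] for finding one Pareto stationary point. For the class (3), we know of no earlier lower bound beyond the size of the output and the cost of one scalar problem. Theorem 1.1(a), our main contribution, gives the product of the two. Part (b) is a routine combination of known methods.

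Two borrowed ideas enter the lower bound. Section 2 adapts the string guessing and the random perturbation of [2] to several functions. Section 4 uses the rescaling maps and the recursion with which Logunov and Zakharov [10] constructed incident point-line pairs such that each point is unusually far from the other lines. We must also prescribe on which side of each line each point lies. Ordered configurations of a closely related kind, namely vertical curves of dimension greater than two in the Heisenberg group, were found by Antonelli and Young [1]. Lemma 4.1 may be viewed as an explicit discrete version of that phenomenon. Section 3 links these ideas to bicriterion optimization, and Section 5 contains the upper bounds.

## 2. On the Minimization of Several Unrelated Functions

For $d\ge1$ and $\kappa>0$, let $\mathcal G_d(\kappa)$ consist of the convex functions $g:\mathbb R^d\to\mathbb R$ which are 1-Lipschitz for $\|\cdot\|_\infty$, attain their minimum in $[-1,1]^d$, and satisfy

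$$0\le g(w)\le1+\|w\|_\infty,\qquad \min g\le\kappa .$$

Given $g_1,\dots,g_N\in\mathcal G_d(\kappa)$, a *query* $(i,w)$ returns the germ of $g_i$ at $w$.

We first construct a tree of affine functions. Fix an integer $T\ge1$ and consider words $\nu$ of length at most $T$ in the letters $\pm1$. Put $y_\nu:=\sum_s\nu_s4^{-s}$, and assign a *height* $\theta_\nu\in[\frac12,\frac23]$ to each non-empty word. For a word $\nu$ of length $t-1<T$ and a letter $\sigma$, let

$$A_{\nu\sigma}(y):=\theta_{\nu\sigma}16^{-t}-\sigma4^{-t}(y-y_\nu),\qquad U_\nu:=\max_{\sigma=\pm1}A_{\nu\sigma}.$$

LEMMA 2.1. *(a) $U_\nu\ge\frac12\,16^{-T}$ on $\mathbb R$.*

*(b) If $\lambda$ extends $\nu$ by at least two letters, then $A_\lambda<U_\nu$ on $\mathbb R$.*

*(c) If $\nu\sigma$ is a prefix of $\mu$, then $A_{\nu\sigma}(y_\mu)\le0$.*

*Proof.* Let $\nu$ have length $t-1$. Then $U_\nu(y)\ge\frac12 16^{-t}+4^{-t}|y-y_\nu|$, which gives (a). Every extension $\mu$ of $\nu$ satisfies $|y_\mu-y_\nu|\le\frac43 4^{-t}$. Hence, in (b),

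$$A_\lambda(y)\le\tfrac23 16^{-t-1}+4^{-t-1}\left(|y-y_\nu|+\tfrac43 4^{-t}\right)=\tfrac38 16^{-t}+4^{-t-1}|y-y_\nu|<U_\nu(y).$$

Assertion (c) follows from $\sigma(y_\mu-y_\nu)\ge4^{-t}-\sum_{s>t}4^{-s}\ge\frac23 4^{-t}$. □

THEOREM 2.2. *Let $0<\kappa\le\frac14 16^{-T}$. Suppose a randomized procedure determines all the minima of $g_1,\dots,g_N\in\mathcal G_d(\kappa)$ with probability at least $2/3$ whenever these minima lie in $\{0,\kappa\}$. Then, for some such functions, its expected number of queries is at least $NdT/6$.*

*Proof.* For each $i\le N$ and $l\le d$, choose a word $\mu^{il}$ of length $T$ and a full system of heights. All letters and heights are independent and uniformly distributed. Denote the resulting functions by $A^{il}_\lambda$ and $U^{il}_\nu$, and put

$$g_i(w):=\max\left(\{0\}\cup\{A^{il}_\lambda(w_l)\mid l\le d,\ \lambda\text{ a non-empty prefix of }\mu^{il}\}\right).\tag{4}$$

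This function is $\frac14$-Lipschitz. By Lemma 2.1(c), it vanishes at a point of $[-\frac13,\frac13]^d$. So $g_i\in\mathcal G_d(\kappa)$ and $\min g_i=0$. It suffices to bound the expected number of queries for this random input.

*Exposing the letters.* During the run we maintain an *exposed* prefix $\nu(i,l)$ of each $\mu^{il}$, initially empty. Its non-empty prefixes and their pieces in (4) are also called exposed. The word $\mu^{il}$ is *finished* if $\nu(i,l)=\mu^{il}$.

At a query $(i,w)$, let $\Gamma$ be the maximum of $0$ and the values at $w$ of the currently exposed pieces of $g_i$. As long as some unfinished word has $U^{il}_{\nu(i,l)}(w_l)\ge\Gamma$, take the first $l$ for which this number is largest, expose one more letter of $\mu^{il}$, and update $\Gamma$. When this loop ends, all unexposed pieces in (4) are smaller than $\Gamma$ at $w$, by the definition of $U_\nu$ and Lemma 2.1(b). Thus the answer to the query is the germ of the maximum of $0$ and the exposed pieces.

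*Absence of ties.* We claim that, almost surely,

$$A^{il}_\lambda(w_l)\ne A^{il'}_{\lambda'}(w_{l'})\tag{5}$$

at each query $(i,w)$, for $l\ne l'$ and all words $\lambda,\lambda'$ which were not exposed before that query. Fix the random seed of the procedure, the number of the query, and the list of prefixes exposed after each earlier query. Given these data, the query is a function of the heights of the exposed words. Equality in (5) therefore determines the height of $\lambda$ from the other heights, which is an event of probability zero. There are only countably many query numbers, lists and pairs of words. This proves the claim.

*A query exposes few letters.* Call an exposure *lucky* if the new piece attains the value $U^{il}_{\nu(i,l)}(w_l)$ by which $l$ was selected. Condition on the seed, on all heights, and on the letters exposed so far. These determine which letter is exposed next, and that letter is still uniform. Hence each exposure is lucky with conditional probability at least $\frac12$.

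After a lucky exposure, $\Gamma$ exceeds the $U$-values of the other unfinished words by (5). It exceeds the new $U$-value of the same word, if there is one, by Lemma 2.1(b). So the loop ends, and each query has at most one lucky exposure. If $X\le NdT$ is the total number of exposures, it follows that the expected number of queries is at least $\frac12\mathbb E X$.

*Many letters are exposed.* Fix $i$ and run the procedure a second time with the same seed, but with $g_i$ replaced by $\max\{g_i,\kappa\}\in\mathcal G_d(\kappa)$. With probability at least $\frac13$ both runs are correct, and then they differ.

Suppose that some $\mu^{il}$ is never finished in the first run. By Lemma 2.1(a), each query $(i,w)$ then ends with $g_i(w)=\Gamma>\frac12 16^{-T}>\kappa$, so the two runs coincide. Consequently, all $d$ words of $g_i$ are finished with probability at least $\frac13$. Summing over $i$ gives $\mathbb E X\ge NdT/3$. □

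## 3. Representation of Unrelated Problems by One Bicriterion Problem

In this section we prescribe the scalar problems belonging to an equidistant grid. The geometric data required for this are collected in the following notion. All Lipschitz constants refer to $\|\cdot\|_\infty$.

Let $m\ge3$, $d\ge1$ and $h,\delta>0$. A *frame* with parameters $(m,d,h,\delta)$ consists of affine maps $u_i:Z\to\mathbb R$ and $W_i:Z\to\mathbb R^d$, $i=1,\dots,m$, with the following two properties, where $B_i(x):=\delta(1+\|W_i(x)\|_\infty)$.

**(F1)** $\operatorname{Lip}u_i+\delta\operatorname{Lip}W_i\le1$ for each $i$.

**(F2)** For each $j$, each $w\in[-1,1]^d$ and each $\gamma\in[0,h]$, there is $x\in Z$ with $u_j(x)=\gamma$, $W_j(x)=w$ and

$$\left.\begin{array}{ll}u_i(x)\ge4h(j-i)+B_i(x)&\text{for }i<j,\\ u_i(x)\le4h(j-i)&\text{for }i>j.\end{array}\right\}\tag{6}$$

Fix a frame, put $\kappa:=2h/\delta$, and let $g_2,\dots,g_{m-1}\in\mathcal G_d(\kappa)$ be arbitrary. Set $g_1=g_m:=0$. Define

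$$\varphi(y):=y\quad(y\le h),\qquad\varphi(y):=2h-h^2/y\quad(y\ge h).$$

This function is strictly increasing and 1-Lipschitz, with $\varphi(y)\le y$ and $\varphi(y)<2h$. Let

$$\begin{aligned}F_i&:=4hi+\varphi(u_i),\\ G_i&:=-4hi+\varphi(\delta\, g_i\circ W_i-u_i),\\ H_i&:=-4hi-2h+\varphi(B_i+2h-u_i),\end{aligned}$$

and

$$f_1:=\max\{4h,F_1,\dots,F_m\},\qquad f_2:=\max\{-4hm,G_1,\dots,G_m,H_1,\dots,H_m\}.\tag{7}$$

Only the $G_i$ depend on the $g_i$. The purpose of the $H_i$ is to hide all but one of the $G_i$ at any given point. Note that $\delta\, g_i\circ W_i\le B_i$.

LEMMA 3.1. *The maximum of finitely many continuous strictly quasiconvex functions is strictly quasiconvex.*

*Proof.* Let $F$ be the maximum, let $F(x')<F(x)$, and let $z$ lie on the open segment between $x$ and $x'$. Consider one of the functions, say $G$. If $G(x)<F(x)$, quasiconvexity gives $G(z)<F(x)$. Otherwise $G(x')<G(x)=F(x)$, and strict quasiconvexity gives the same conclusion. □

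THEOREM 3.2. *Let $f$ be given by (7), and put $p^j:=(4hj,-4hj)$ for $j=1,\dots,m$.*

*(a) The criteria are strictly quasiconvex and 1-Lipschitz. We have $a=p^1$ and $b=p^m$, and $v^a,v^b$ can be chosen independently of the $g_i$.*

*(b) $M(p^j)=\frac\delta2\min g_j$ for each $j$.*

*(c) The germ of $f$ at any given point of $Z$ can be obtained from at most one query to the $g_i$.*

*(d) Suppose that $\min_Zu_1=0$ and that $u_i=u_1-(i-1)\lambda$ for all $i$ and some $\lambda>0$. Then (a)–(c) remain true with $f_1$ replaced by $u_1$ and $p^j$ by $((j-1)\lambda,-4hj)$.*

*Proof.* Each function in (7) is constant or a strictly increasing function of a convex function. Each is 1-Lipschitz by (F1). Lemma 3.1 gives the first assertion of (a).

To prove (b), put $\gamma:=\frac\delta2\min g_j\in[0,h]$. At every point of $Z$, the numbers $u_j$ and $\delta\, g_j\circ W_j-u_j$ have sum at least $2\gamma$, so one of them is at least $\gamma$. Since $\varphi(\gamma)=\gamma$, we get $M(p^j)\ge\gamma$.

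Now apply (F2) with this $\gamma$ and a minimizer $w\in[-1,1]^d$ of $g_j$. At the resulting point $x$ we have

$$F_j=4hj+\gamma,\qquad G_j=-4hj+\gamma,\qquad H_j<-4hj.$$

For $i<j$, the properties of $\varphi$ and (6) give

$$F_i<4hi+2h<4hj,\qquad \max\{G_i,H_i\}\le-4hi+B_i-u_i\le-4hj.$$

For $i>j$, they give

$$F_i\le4hi+u_i\le4hj,\qquad \max\{G_i,H_i\}<-4hi+2h<-4hj.$$

Hence

$$f(x)=p^j+\gamma q,\tag{8}$$

and (b) follows.

For $j=1$ and $j=m$ we may take $\gamma=0$ and $w=0$. By (8), $p^1$ and $p^m$ are then attained at points which depend only on the frame. We have $f_1\ge4h$ everywhere. Equality forces $u_1\le0$, and thus $f_2\ge G_1\ge-4h$. So $a=p^1$. Likewise $f_2\ge-4hm$ everywhere. Equality forces $u_m\ge0$, and thus $f_1\ge F_m\ge4hm$. So $b=p^m$, and (a) is proved.

For (c), let $x\in Z$ and put $Y_i:=B_i+2h-u_i$. If $Y_i(x)\le0$, then $Y_i<h$ near $x$, and therefore

$$H_i=-4hi+B_i-u_i\ge G_i\quad\text{near }x.$$

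If $Y_j(x)>0$, then for all $i>j$

$$H_j>-4hj-2h\ge-4hi+2h>G_i\quad\text{near }x.$$

Let $j$ be the least index with $Y_j(x)>0$. It depends only on $x$ and the frame. Near $x$, all $G_i$ with $i\ne j$ can be deleted from (7), so the query $(j,W_j(x))$ suffices. If there is no such index, no query is needed.

In (d) we have $f_1-p^j_1=u_j$ for every $j$. The preceding arguments apply with this identity in place of the estimates for the $F_i$. □

For the problems (7), the direction $q$ is orthogonal to $b-a$, and $p^1,\dots,p^m$ is exactly the grid of [7], formula (21).

COROLLARY 3.3. *Let $h=3\varepsilon$ and $2h/\delta\le\frac14 16^{-T}$ for an integer $T\ge1$. A procedure which solves (III) with probability at least $2/3$ for all problems (7) makes, for one of them, at least $(m-2)dT/6$ evaluations in expectation. The same holds for the problems of Theorem 3.2(d).*

*Proof.* Suppose that all $\min g_j$ lie in $\{0,\kappa\}$. By Theorem 3.2(a) and (c), the procedure can be simulated with at most one query per evaluation. By (b), $M(p^j)$ is $0$ or $3\varepsilon$ according as $\min g_j$ is $0$ or $\kappa$. So $\tilde M$ reveals all the minima. Apply Theorem 2.2 with $N=m-2$. □

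## 4. Lower Bounds for the Approximation of the Efficient Outcomes

It remains to construct frames in which both $m$ and $\delta/h$ are large. We begin with parallel hyperplanes $u_i=0$.

*Proof of Theorem 1.2(a).* Put

$$h:=3\varepsilon,\qquad\delta:=128h,\qquad\lambda:=4h+2\delta=780\varepsilon,\qquad m:=\lfloor D/(2\lambda)\rfloor .$$

Then $m\ge6$, $m\lambda\le1$ and $m-2\ge D/(4\lambda)$. With $d:=n-1$, let

$$u_i(x):=\tfrac12(x_1+1)-(i-1)\lambda,\qquad W_i(x):=(x_2,\dots,x_n).$$

Property (F1) holds since $\delta\le\frac12$. In (F2), the equations $u_j(x)=\gamma$ and $W_j(x)=w$ define a point of $Z$. At this point $u_i=\gamma+(j-i)(4h+2\delta)$. Since $B_i\le2\delta$ and $0\le\gamma\le2\delta$, we obtain (6).

The problems of Theorem 3.2(d) have $\|b-a\|_\infty=(m-1)\lambda\le D$, so they belong to $\mathcal C_n(D)$. Corollary 3.3 with $T=1$ gives the lower bound $(m-2)(n-1)/6\ge nD/(48\lambda)$. □

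In this frame, each problem occupies its own slab, of width proportional to $\delta$. This forces $\delta=O(1/m)$, and $\delta/h$ stays bounded if $m$ is of order $1/\varepsilon$. We shall now tilt the slabs and let them cross. In this way $\delta$ can be of order $m^{-49/50}$.

A triple $\omega=(s,t,\beta)$ represents the point $(s,t)$ together with the line through it in the direction $(\beta,1)$. The signed horizontal distance of the point of $\omega'=(s',t',\beta')$ from this line is

$$\Lambda(\omega,\omega'):=s'-s-\beta(t'-t).$$

For $\omega_0=(s_0,t_0,\beta_0)$ and $r>0$, define, as in [10],

$$\Phi[\omega_0,r](s,t,\beta):=(s_0+r^2s+r\beta_0t,\ \ t_0+rt,\ \ \beta_0+r\beta).$$

Direct substitution gives

$$\Phi[\omega_0,r]\circ\Phi[\omega_1,r']=\Phi\big[\Phi[\omega_0,r]\omega_1,\ rr'\big]\tag{9}$$

and

$$\Lambda\big(\Phi[\omega_0,r]\omega,\ \Phi[\omega_1,r]\omega'\big)=\Lambda(\omega_0,\omega_1)+r^2\Lambda(\omega,\omega')+r(\beta_1-\beta_0)t'-r\beta(t_1-t_0).\tag{10}$$

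Let $\Omega:=[-700,700]\times[-2,2]^2$.

LEMMA 4.1. *Let $L\ge1$ be an integer and $r:=20^{-L}$. There are maps $\Phi_i=\Phi[(s_i,t_i,\beta_i),r]$, $i=1,\dots,460^L$, which send $\Omega$ into itself and satisfy, for every $(s,t,\beta)\in\Phi_j(\Omega)$,*

$$\left.\begin{array}{ll}s-s_i-\beta_i(t-t_i)\ge2r^2+r|t-t_i|&\text{for }i<j,\\ s-s_i-\beta_i(t-t_i)\le0&\text{for }i>j.\end{array}\right\}\tag{11}$$

*Proof.* For $\alpha=0,\dots,459$, define $\hat\omega_\alpha=(\hat s_\alpha,\hat t_\alpha,\hat\beta_\alpha)$ by the following table.

| $\alpha \bmod 4$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\hat s_\alpha$ | $3\alpha-690$ | $3\alpha-691$ | $3\alpha-690$ | $3\alpha-691$ |
| $\hat t_\alpha$ | $-1$ | $1$ | $1$ | $-1$ |
| $\hat\beta_\alpha$ | $-1$ | $-1$ | $1$ | $1$ |

Although $\hat s_\alpha$ grows on average by only $3$ per step, we have

$$\Lambda(\hat\omega_\alpha,\hat\omega_{\alpha'})\ge4,\qquad\Lambda(\hat\omega_{\alpha'},\hat\omega_\alpha)\le-4\qquad\text{for }\alpha<\alpha'.\tag{12}$$

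For $\alpha'=\alpha+1$, the table gives equality in all four cases. For $\alpha'\ge\alpha+2$, we have $\hat s_{\alpha'}-\hat s_\alpha\ge6$, while the remaining term of $\Lambda$ has modulus at most $2$.

Put $\Psi_\alpha:=\Phi[\hat\omega_\alpha,\frac1{20}]$. Since $690+\frac{700}{400}+\frac2{20}<700$ and $1+\frac2{20}<2$, this map sends $\Omega$ into itself. On $\Omega\times\Omega$ we have $|\Lambda|\le1408$. Hence, for two of the maps $\Psi_\alpha$, the last three terms of (10) have total modulus at most

$$\frac{1408}{400}+\frac4{20}+\frac4{20}=3.92<4 .$$

Together with (12), this shows that

$$\Lambda(\Psi_\alpha\omega,\Psi_{\alpha'}\omega')\ \text{ has the sign of }\ \alpha'-\alpha\qquad(\alpha\ne\alpha',\ \ \omega,\omega'\in\Omega).\tag{13}$$

Let $\Phi_1,\Phi_2,\dots$ be the compositions $\Psi_{\alpha_1}\circ\dots\circ\Psi_{\alpha_L}$, in the lexicographic order of $(\alpha_1,\dots,\alpha_L)$. They send $\Omega$ into itself and have the required form by (9). By (10), applying the same $\Psi_\alpha$ to both arguments multiplies $\Lambda$ by $\frac1{400}$. We may therefore remove the common initial factors of $\Phi_i$ and $\Phi_j$ and apply (13). It follows that $\Lambda(\Phi_i\omega,\Phi_j\omega')$ has the sign of $j-i$ for $i\ne j$ and all $\omega,\omega'\in\Omega$.

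For $i>j$, the choice $\omega=(0,0,0)$ gives the second line of (11). For $i<j$, the choices $\omega=(2,0,\pm1)$ give $\Phi_i\omega=(s_i+2r^2,t_i,\beta_i\pm r)$, and hence the first line. □

LEMMA 4.2. *Let $n\ge2$, $3\le m\le460^L$ and $\delta:=400^{-L}/4000$. If $0<h\le\delta$ and $hm\le\frac1{16}$, then there is a frame with parameters $(m,n-1,h,\delta)$.*

*Proof.* With the data of Lemma 4.1, so that $\delta=r^2/4000$, put

$$u_i(x):=\frac{x_1}2-4hi-\frac{s_i+\beta_i(2x_2-t_i)}{4000},\qquad W_i(x):=\left(\frac{2x_2-t_i}{r},x_3,\dots,x_n\right).$$

Then $\operatorname{Lip}u_i\le\frac12+\frac1{1000}$ and $\delta\operatorname{Lip}W_i\le\frac1{2000}$, which gives (F1).

Let $j$, $w$ and $\gamma$ be as in (F2). Define

$$(s,t,\beta):=\Phi_j(\gamma/\delta,\,w_1,\,0)\in\Phi_j(\Omega),\qquad x:=\left(8hj+\frac s{2000},\ \frac t2,\ w_2,\dots,w_{n-1}\right).$$

Since $|s|\le700$, $|t|\le2$ and $8hj\le\frac12$, we have $x\in Z$. For every $i$,

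$$u_i(x)=4h(j-i)+\frac{s-s_i-\beta_i(t-t_i)}{4000},\qquad B_i(x)\le\frac{2r^2+r|t-t_i|}{4000}.$$

Thus (11) implies (6). Finally, $t-t_j=rw_1$ and $s-s_j-\beta_j(t-t_j)=r^2\gamma/\delta$. Hence $W_j(x)=w$ and $u_j(x)=\gamma$. □

*Proof of Theorem 1.1(a).* If $\varepsilon>2^{-3000}$, then $\ln(1/\varepsilon)$ is bounded by an absolute constant. The assertion then follows from Theorem 1.2(a), after decreasing $c$.

Now let $\varepsilon\le2^{-3000}$, and put

$$h:=3\varepsilon,\quad m:=\left\lfloor\frac D{100\varepsilon}\right\rfloor,\quad L:=\lceil\log_{460}m\rceil,\quad\delta:=\frac{400^{-L}}{4000},\quad T:=\left\lceil\frac{\log_2(1/\varepsilon)}{400}\right\rceil .$$

Then $100\le m\le1/\varepsilon$ and $hm\le3D/100<\frac1{16}$. Since $400<460^{49/50}$, we have $400^L\le400\,m^{49/50}\le400\,\varepsilon^{-49/50}$. Using $\varepsilon^{1/100}\le2^{-30}$, we obtain

$$\frac{2h}\delta=24000\,\varepsilon\,400^L\le10^7\varepsilon^{1/50}\le\frac{\varepsilon^{1/100}}{64}\le\frac14\,16^{-T}.$$

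In particular $h\le\delta$, so Lemma 4.2 provides a frame. The corresponding problems (7) have $\|b-a\|_\infty=4h(m-1)\le D$, and therefore belong to $\mathcal Q_n(D)$. By Corollary 3.3, one of them requires at least

$$\frac{(m-2)(n-1)T}6\ \ge\ \frac16\cdot\frac D{200\varepsilon}\cdot\frac n2\cdot\frac{\log_2(1/\varepsilon)}{400}$$

evaluations in expectation. □

REMARK. The function $M$ is 1-Lipschitz. By Theorem 3.2(b), the problems (7) with $h=3\varepsilon$ therefore satisfy $|M|\le9\varepsilon$ on $co(a,b)$. So the efficient outcomes are known in advance up to $O(\varepsilon)$, and all the work goes into improving the accuracy by a constant factor.

## 5. Procedures for the Upper Bounds

We use the centre of gravity method of Levin [9] and Newman [12]. It rests on Grünbaum's theorem [6]: a half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e<\frac23$ of its volume. For $v\in Z$ and $0<h\le1$, put

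$$Z(v):=v+\tfrac h2(Z-v)\subseteq Z.$$

This set has volume $(h/2)^n\operatorname{vol}Z$, and $f\le f(v)+hq$ on it.

*Proof of Theorem 1.1(b).* If $a=b$, take $S=\{v^a\}$. Otherwise let $h:=\varepsilon/6$. Choose equidistant points $p^1=a,\dots,p^m=b$ with $\|p^{j+1}-p^j\|_\infty\le h$ and $m\le D/h+2$.

For each $p=p^j$ with $1<j<m$, start with the body $Z$ and repeat the following step. Evaluate $f$ at the centroid $z$, choose $k$ with $\psi_p(z)=f_k(z)-p_k$, and retain the part of the body where $\langle\xi_k,x-z\rangle\le0$. Every removed point $x$ has $\psi_p(x)\ge\psi_p(z)$. If $v$ solves $OP(p)$, then a point of $Z(v)$ has been removed after $\lceil3n\ln(2/h)\rceil$ steps. Hence the best centroid $x^j$ satisfies

$$\psi_{p^j}(x^j)\le M(p^j)+h .$$

The same inequality holds for $x^1:=v^a$ and $x^m:=v^b$.

Both $\psi_p(x)$ and $M(p)$ are 1-Lipschitz in $p$, so $\psi_{p^j}(x^{j+1})\le M(p^j)+3h$. By quasiconvexity, this bound holds on the whole segment from $x^j$ to $x^{j+1}$. Therefore each point $x$ of the polygonal path through $x^1,\dots,x^m$ satisfies

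$$\min_{k=1,2}\big(f_k(x)-f_k(v)\big)\le3h\qquad\text{for all }v\in Z.\tag{14}$$

The function $\tau:=f_1-f_2$ is 2-Lipschitz and maps $E$ into the interval $[\tau(v^a),\tau(v^b)]$, of length at most $2D$. Choose at most $D/h+2$ levels in this interval such that each of its points is within $h$ of a level. Each level lies between two consecutive values $\tau(x^j)$ and $\tau(x^{j+1})$. Bisection on the corresponding segment finds, with $O(\ln(1/h))$ evaluations, a point where $\tau$ is within $h$ of that level. Let $S$ consist of these points.

By (14), $S$ meets the second requirement of (I). Given $v\in E$, take $x\in S$ with $|\tau(x)-\tau(v)|\le2h$. The two components of $f(x)-f(v)$ differ by at most $2h$. The smaller one is at most $3h$ by (14), and the larger one is non-negative since $v$ is efficient. Thus $\|f(x)-f(v)\|_2\le\sqrt{34}\,h<\varepsilon$. In total, $O(n(D/\varepsilon)\ln(1/\varepsilon))$ evaluations were made. □

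If $f_1$ is convex, the cuts can profitably be kept from one scalar problem to the next. As in the level methods of [8], we work with sublevel sets of a convex minorant $\ell$ of $f_1$. For the current polytope $P$ and the current $\ell$, write

$$K(y):=\{x\in P\mid\ell(x)\le y\},\qquad V(y):=\operatorname{vol}K(y)/\operatorname{vol}Z.$$

ALGORITHM FOR A CONVEX FIRST CRITERION

(*Step 0*) Put $h:=\varepsilon/3$, $P:=Z$, $\ell:\equiv a_1$, $s:=a_1$, $t:=a_2+h$ and $S:=\emptyset$.

(*Step 1*) If $t<b_2+h$, STOP. Otherwise raise $s$ repeatedly by $h$, as long as $V(s-h)<(h/2)^n$.

(*Step 2*) Evaluate $f$ at the centroid $z$ of $K(s)$.
- If $f_1(z)>s$, replace $\ell$ by $\max\{\ell,\ f_1(z)+\langle\xi_1,\cdot-z\rangle\}$.
- Otherwise, if $f_2(z)>t$, replace $P$ by $\{x\in P\mid\langle\xi_2,x-z\rangle\le0\}$.
- Otherwise add $z$ to $S$ and lower $t$ by $h$.

Return to (Step 1).

*Proof of Theorem 1.2(b).* Throughout the algorithm, $\ell\le f_1$ on $Z$, and $P$ contains all $x\in Z$ with $f_2(x)\le t$. Let $v\in E$. While $t\ge f_2(v)+h$, we have $Z(v)\subseteq K(f_1(v)+h)$, so $s$ is raised only if $s<f_1(v)+2h$. Hence

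$$s<f_1(v)+3h\qquad\text{as long as}\qquad t\ge f_2(v)+h.\tag{15}$$

Taking $v=v^b$ shows that $s$ is raised at most $R:=D/h+3$ times. Clearly, $t$ is lowered at most $R$ times.

To count the evaluations, observe the number $V(s)$ at the beginning of each (Step 2). It lies in $[(h/2)^n,1]$, and at that moment there is a point $x^0\in K(s-h)$. For each integer $\rho\ge0$, convexity of $\ell$ and $P$ gives

$$x^0+\frac{K(s+\rho h)-x^0}{\rho+1}\subseteq K(s),\qquad\text{whence}\qquad V(s+\rho h)\le2^{\rho n}V(s).\tag{16}$$

Changes of $\ell$ and $P$ only shrink the sets $K(y)$. So, if $s$ is raised $\rho$ times between two consecutive evaluations, the observed number grows by a factor of at most $2^{\rho n}$.

Call an evaluation *idle* if neither $s$ nor $t$ changes before the next one. After an idle evaluation, the new set $K(s)$ lies in a half-space whose boundary passes through $z$. The observed number is then multiplied by at most $\frac23$. Therefore the number $J$ of idle evaluations satisfies

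$$(h/2)^n\le2^{nR}(2/3)^J,\qquad\text{so that}\qquad J\le3n\big(R+\ln(2/h)\big).$$

There are at most $2R$ other evaluations. Thus the algorithm stops within the asserted bound.

Finally, let $v\in E$. The inequality $t\ge f_2(v)+h$ holds at the start and fails at the end. Consider the step at which it ceases to hold. By (15), the point $z$ added to $S$ at this step has $f_1(z)<f_1(v)+3h$ and $f_2(z)<f_2(v)+2h$. So $S$ solves (II). □

## 6. Some Examples

EXAMPLE 6.1. Let $n=1$. Evaluate $f$ at $\lceil2/\varepsilon\rceil+1$ equidistant points of $Z$, including $\pm1$. Discard each grid point for which another one is better by more than $\varepsilon/2$ in both criteria. Every feasible point is within $\varepsilon/2$ of the grid. Hence a nearest grid point to an efficient point is never discarded, and no remaining point can be improved by more than $\varepsilon$ in both criteria. So (I) is solved with $O(1/\varepsilon)$ evaluations. For fixed $D$, the logarithmic factor of Theorem 1.1 therefore first appears with two variables.

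EXAMPLE 6.2. If a separate variable is available for each scalar problem, Lemma 4.1 is not needed and the constants improve considerably. Let $n>m\ge3$, $h=3\varepsilon$, $hm\le\frac1{16}$ and $\delta=\frac18$. Put

$$u_i(x):=x_i/2,\qquad W_i(x):=(x_{m+1},\dots,x_n).$$

This is a frame with $d=n-m$: in (F2), take $x_i=1$ for $i<j$, $x_j=2\gamma$, and $x_i=-1$ for $j<i\le m$. For $\varepsilon\le1/3072$, Corollary 3.3 shows that (III) requires at least

$$\frac{(m-2)(n-m)}6\left\lfloor\log_{16}\frac1{192\,\varepsilon}\right\rfloor$$

evaluations on $\mathcal Q_n(12m\varepsilon)$. The construction of Section 4 makes two variables do the work of these $m$ variables, and loses only a constant factor.
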